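# Maintaining Factorized Join Results over Count-Based Windows: A Dichotomy and Near-Optimal Join Trees for Star Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream processor must keep a multi-way join current while tuples enter and leave its windows at different rates. Gomes and Choi minimize the cost of this task over join trees. We ask how far the cost can fall if the result may be kept as any mutable graph of disjoint unions and products without dead ends, and only writes to that graph are charged. We prove lower bounds in this model with no complexity assumption. They concern a fixed natural join in which every stream has a join attribute, worst-case data, and window sizes and arrival periods that are powers of a parameter $N$. First, we prove a dichotomy. A rule that compares window sizes reduces the query to a core. If the core is hierarchical, one fixed plan takes constant amortized time per arrival, whatever the rates. Otherwise $\Omega(N^{1/d}/\log^2 N)$ writes per arrival are needed even at equal rates, where $d$ is the largest number of join attributes in a stream. As a function of $d$, the exponent is best possible. Second, for star joins we determine the optimal cost, up to logarithmic factors, as an explicit function of the rates and window sizes. A join tree found by sorting, with its root kept factorized, attains it.**

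***Index Terms*—stream join, count-based window, join tree, factorized representation, lower bound, dichotomy**

## I. INTRODUCTION

Monitoring applications combine readings from sensors that report at very different speeds. A common way to keep such a computation finite is to retain the last $w$ tuples of each stream and to join these count-based windows continuously. The work done per time unit then limits the load that the system can accept.

Gomes and Choi [8] express this work in terms of arrival rates, window sizes and join ratios. They give an exact and a greedy algorithm for choosing a join tree, and they replace the tree as conditions drift. In this paper we ask what could be gained by leaving join trees altogether. A processor might share partial results, avoid expanding products, use different plans for different values, or prepare structures for later use. We prove lower bounds that allow all of these, and we give algorithms that show how sharp the bounds are.

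### A. Background and Motivation

Two examples illustrate the results. In both, all streams have the same rate, and logarithmic factors are ignored.

**Example 1** The first example of [8] joins three streams of the form $R_1(x)$, $R_0(x,y)$, $R_2(y)$. Give the middle stream a window of size $N^4$. If both outer windows have size $N$, $N^2$, $N^3$ or $N^4$, the optimal cost per arrival is $N$, $N^2$, $N$ or $1$, respectively. Thus enlarging a window can make a join cheaper. A value that enters a large window stays for a long time, so it can seldom change which tuples of $R_0$ have partners.

**Example 2** Join $R_0(x,y,z)$ with $R_1(x)$, $R_2(y)$ and $R_3(z)$. Let $R_1$ and $R_2$ have windows of size $N$, and let the other two have windows of size $N^4$. The bushy tree $(R_1\times R_2)\bowtie(R_0\bowtie R_3)$, with its root kept factorized, costs $N$ per arrival. No algorithm in our model does better.

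Under the conventions of Section II we prove the following.

1. *All joins.* Remove a stream whenever another remaining stream contains its join attributes and has a window no larger than its own. If what remains is hierarchical, constant amortized time suffices for every order of arrivals (Theorem 5.1). Otherwise a factorized result needs $\Omega(N^{1/d}/\log^2N)$ writes per arrival, already at equal and constant rates (Theorem 3.2). For every $d\ge2$, some such query can be maintained in time $O(N^{1/d})$ per arrival (Theorem 5.2).
2. *Star joins.* The optimal unit-time cost of a factorized result is given by formula (2), up to logarithmic factors. A join tree with a factorized root attains it (Theorems 3.1 and 4.1).

Our costs are worst-case over tuple values and asymptotic for a fixed query. The objective of [8] is instead an estimate computed from join ratios, so the simple solution for stars does not conflict with the NP-hardness result stated there.

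### B. Previous work

For arbitrary insertions and deletions, Berkholz, Keppeler and Schweikardt [4] show that hierarchical joins admit constant update time and constant enumeration delay. They also show that no other join without self-joins does, assuming the online matrix-vector (OMv) conjecture. General algorithms based on trees of views appear in [1], [10]. Wang and Hu [14] obtain lower bounds with exponent $1-1/k$ for aggregate queries from the OuMv$_k$ hypothesis of Jin and Xu [11].

The closest work restricts the order of updates. Wang, Hu, Dai and Yi [15] bound the update cost by how much the lifespans of tuples enclose one another. Hu and Wang [9] characterize constant update time for first-in-first-out sequences, and for mixed sequences in which only subqueries follow a fixed pattern. Our constant-time algorithm borrows their idea of filtering by semijoins before treating the rest of the query hierarchically. Insert-only sequences are studied in [2]. These dichotomies classify a query by the type of its update sequence, and their lower bounds rest on conjectures. Count-based windows are first-in-first-out only within each stream, and Example 1 shows that their sizes decide the answer.

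Factorized representations are studied by Olteanu and Závodný [13], and unconditional bounds on their size appear in [5], [6], [13]. Case 1 of Theorem 3.2 is an argument of that kind. An acyclic join always has a representation of linear size, however, so size alone cannot explain why it is expensive to update. Our main tool, Lemma 3.2, limits what can be achieved by *rewriting* a representation. We know of no earlier unconditional polynomial bound on this cost for an acyclic join. The counting step that follows the lemma is in the tradition of the lower bounds of Angluin [3] and Fredman [7].

## II. COST FUNCTION AND PROBLEM STATEMENT

We are given a fixed natural join of distinct streams $R_i$. Let $K_i$ be the set of attributes of $R_i$ that also occur in another stream. We assume that every $K_i$ is nonempty, and we put $d=\max_i|K_i|$. The *key* of a tuple of $R_i$ is its restriction to $K_i$.

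The window of $R_i$ starts empty and holds the last $w_i$ arrivals. An arrival at a full window first expels the oldest tuple. Different arrivals count as different tuples, even if their values coincide. A *result* is a choice of one tuple from each window such that the chosen tuples agree on common attributes. A tuple is *live* if it belongs to a result, and a key is live if a tuple with that key is live.

*Definition 2.1:* A *result graph* is a directed graph. Every node has a *scope*, which is a set of streams fixed when the node is created. It also has a *label*, which assigns values to the attributes that its scope shares with the other streams. There are three kinds of nodes.

- A *leaf* has one stream in its scope and holds a tuple of that stream. Its value consists of this tuple.
- A *union* has one or two children with the same scope as its own. Its value is the union of their values.
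- A *product* has two children whose scopes partition its own. Its value is the Cartesian product of their values.

Initially there is only the *root*. It is a permanent union whose scope contains all streams, and it has no child when there is no result. After each arrival, the part reachable from the root must be acyclic and obey the rules above. In this part, the children of each union must have disjoint values, and the value of each node must agree with its label. The value of the root must be the current set of results. Nothing is required of unreachable nodes.

Every reachable node other than an empty root has a nonempty value. Results can therefore be enumerated without dead ends or repetitions.

A *write* creates or changes one node. A union of many nodes is stored as a *list*, that is, a chain of unions with a fixed head. Adding or removing a member takes $O(1)$ writes.

**Window Join Maintenance Problem:** Maintain a result graph online, using as few writes per time unit as possible.

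A join tree that stores or emits each result yields a result graph with $O(1)$ writes per result, under any policy of re-optimization. So does every other method that lists the results. The model also admits trees of views that never expand the result, with pointers in place of their hash lookups and labels in the role of hash keys. It does not cover algorithms that only count results or test for their existence, or that search among non-results during enumeration.

*Conventions.* Hidden constants may depend on the query. Our upper bounds hold for all window sizes and count total running time, with a hash table operation as one step.

Our lower bounds count only writes, and they allow randomization and unlimited computation. For them, each $w_i$ is a fixed positive integer power of a large integer $N$. Stream $R_i$ has rate $a_i$, where $1/a_i$ is a fixed nonnegative integer power of $N$, and it receives a tuple at every tick divisible by $1/a_i$. Its *lifetime* is $\tau_i=w_i/a_i$.

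We say that the unit-time cost is $\Omega(c)$ if the following holds for every fixed integer $C$ with $H=N^C>\max_i\tau_i$: some distribution on inputs of $H$ ticks forces every algorithm to make $\Omega(cH)$ writes in expectation. The constant may depend on $C$ and on the exponents. Since $C$ is arbitrary, no polynomial amount of preparation avoids the bound.

*Definition 2.2:* For $j\ne i$, stream $R_j$ *absorbs* $R_i$ if $K_i\subseteq K_j$ and $w_j\le w_i$. When both are equalities, we also require $j<i$. The *core* is the set of streams that are not absorbed. It is *hierarchical* unless there are attributes $A,B$ and three core streams that contain, respectively, $A$ but not $B$, $B$ but not $A$, and both.

Absorption is a strict partial order, so every stream outside the core is absorbed by a core stream. The sets $K_i$ always refer to the original query.

*Definition 2.3:* A *star join* has a center $R_0$ with $K_0=\{A_1,\dots,A_k\}$ and satellites $R_1,\dots,R_k$ with $K_i=\{A_i\}$. Number the satellites so that $\tau_1\le\dots\le\tau_k$, and define

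$$P_j=\frac{w_1w_2\cdots w_j}{\tau_1},\qquad D_j=\frac{w_0}{\tau_j},\qquad a=\sum_{i=0}^k a_i, \tag{1}$$

$$\Gamma=a+\max_{1\le j\le k}\min(P_j,D_j). \tag{2}$$

## III. LOWER BOUND RESULTS

The first three lemmas concern one distinguished stream $S$.

*Lemma 3.1:* After any arrival, a tuple of $S$ is held by a reachable leaf if and only if it is live. The number of paths from the root to leaves holding it is at most the number of results containing it.

*Proof:* For a reachable node with $S$ in its scope, compare two numbers: the paths from the node to leaves holding the tuple, and the members of its value that contain the tuple. They are equal at a leaf. At a union both add, by disjointness. At a product both are inherited from the child with $S$ in its scope, and the second is multiplied by the size of the other child's value, which is positive. By induction, the first number is at most the second, and they vanish together. ■

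Call some moments of an execution *checkpoints* if, at each of them, every live tuple of $S$ belongs to exactly one result, and no key of $S$ is live at two of them. The next lemma says that a few writes can expose only a few sets of keys, all taken from a small family known beforehand.

*Lemma 3.2:* Let $G$ be the graph at some moment, and let it have $g$ nodes. There is a family $\mathcal F$ of at most $(g+1)^2$ sets of keys of $S$, depending only on $G$, with the following property. Consider any interval that starts at this moment and contains $t$ writes, and any checkpoints in it. The set of keys of $S$ that are live at some checkpoint is a union of at most $10(t+1)$ sets, each a singleton or a member of $\mathcal F$.

*Proof:* Throughout the proof we ignore nodes that do not have $S$ in their scope. Let $x$ be a node of $G$, and let $y$ be a node of $G$ or the symbol "none". Define $F(x,y)$ as the set of keys in the leaves that can be reached in $G$ from $x$ without entering $y$. These sets form $\mathcal F$.

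Let $W$ consist of the root and all nodes written during the interval. A *version* is a node of $W$ together with one of its successive contents in the interval. There are at most $|W|+t\le2t+1$ versions. The *yield* of a version is the set of keys in the leaves reached from it by paths whose later nodes all lie outside $W$. If the version is itself a leaf, its yield is its own key. Nodes outside $W$ do not change, so the yield does not depend on time.

If a version is reachable at a checkpoint, its yield is live there by Lemma 3.1. Hence a version with nonempty yield is reachable at no more than one checkpoint. Let $p_c$ be the number of such versions that are reachable at checkpoint $c$. Then

$$\sum_c p_c\le 2t+1. \tag{3}$$

Fix a checkpoint $c$ at which there is a result. Every reachable node leads to a leaf, and by Lemma 3.1 every reachable leaf has only one path from the root. The reachable nodes therefore form a tree $\mathcal T$, with at most two children per node.

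Let $\mathcal T'$ be the subtree consisting of the nodes of $W$ in $\mathcal T$ and their ancestors. A node without children in $\mathcal T'$ belongs to $W$ and has no proper descendant in $W$, so its yield is nonempty. Call a node with two children in $\mathcal T'$ a *fork*. There are fewer forks than childless nodes of $\mathcal T'$, hence fewer than $p_c$.

Delete from $\mathcal T$ the forks and the nodes of $W$. Each remaining component has at most one edge leading down to a deleted node. Indeed, if it had two, the lowest common ancestor of their lower ends would be a fork inside the component. Let $x$ be the top of a component, and let $y$ be the lower end of this edge, or "none". No node of the component has been written, so its leaves hold exactly the keys in $F(x,y)$.

A component that contains a leaf hangs from a fork or from a version with nonempty yield. There are therefore at most $4p_c$ such components. In addition, at most $p_c$ leaves were deleted. So the keys live at $c$ form a union of at most $5p_c$ sets of the required kind. Summing over $c$ and using (3) completes the proof. ■

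Now fix $j\ge1$ and finite sets $V_1,\dots,V_j$, and put $M=\prod_h|V_h|\ge2$. A *trial* is an interval of a random input with two properties.

1. At its start, subsets $U_h\subseteq V_h$ are drawn uniformly, independently of one another and of the past.
2. It contains checkpoints such that $\varphi(z)$ is live at one of them if and only if $z\in U_1\times\dots\times U_j$. Here $\varphi$ is an injection from $V_1\times\dots\times V_j$ into the keys of $S$, fixed in advance for this trial.

*Lemma 3.3:* If the input contains $q$ disjoint trials, every algorithm makes at least $\gamma_j\,qM/\log^j(qM)-q$ writes in expectation, where $\gamma_j>0$ depends only on $j$.

*Proof:* Put $g=qM$. If the algorithm makes at least $g$ writes with probability at least $1/2$, we are done. Otherwise each trial starts, with probability at least $1/2$, from a graph with at most $g$ nodes. Condition on such a past. This fixes $\mathcal F$ and leaves the sets $U_h$ uniform.

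Let $\lambda=2\log_2(g+1)+j+1$, and call $F\in\mathcal F$ *large* if $|\varphi^{-1}(F)|>\lambda^j$. For a large $F$, some coordinate takes more than $\lambda$ values on $\varphi^{-1}(F)$. Hence

$$\Pr\big[\varphi^{-1}(F)\subseteq U_1\times\dots\times U_j\big]\le2^{-\lambda}.$$

By the union bound, some large $F$ satisfies this inclusion with probability at most $2^{-j-1}$. On the other hand, $|U_h|\ge|V_h|/2$ holds for all $h$ with probability at least $2^{-j}$.

So with probability at least $2^{-j-1}$, the union in Lemma 3.2 uses no large set and contains at least $2^{-j}M$ keys from the image of $\varphi$. The number $t$ of writes in the trial then satisfies

$$10(t+1)\lambda^j\ge2^{-j}M.$$

Thus $E[t+1]=\Omega(M/\lambda^j)$ for every trial. Summing over the trials proves the lemma. ■

Our inputs are padded with *dummies*. A dummy of $R_i$ has, in every attribute of $K_i$, a value that no other stream uses. Since $K_i$ is nonempty, a dummy is never live.

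### A. Hard Inputs for Star Joins

*Theorem 3.1:* Under the conventions of Section II, maintaining a result graph for a star join with $k$ satellites has unit-time cost $\Omega(\Gamma/\log^kN)$.

*Proof:* If all join attributes have the value $0$, every arriving tuple is live once all windows are nonempty. Each such tuple must be written into a leaf. This gives $\Omega(a)$. It remains to prove the bound $\Omega(\min(P_j,D_j)/\log^jN)$ for each $j$.

To *load* a set of at most $w_i$ keys into $R_i$, we send each key once during $\tau_i$ consecutive ticks and fill the other arrivals with dummies. Afterwards the window contains exactly these tuples. Between loads, a stream *holds*: each arrival repeats the key of the tuple it expels. Before its first load a stream receives dummies.

Choose powers of $N$, denoted $b_h$ and $c_h$, with

$$1\le b_h\le w_h\quad(h\le j),\qquad 1\le c_h\le\tau_{h+1}/\tau_h\quad(h<j),\qquad c_j=1.$$

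The largest choices have product $P_j\tau_j$. By lowering exponents one at a time, we can arrange that

$$M=\prod_{h\le j}b_hc_h=\min(P_j\tau_j,\,w_0)=\tau_j\min(P_j,D_j).$$

Note that $M\ge N$. Let $V_h$ be a set of values of $A_h$, divided into $c_h$ blocks of size $b_h$. Take $S=R_0$ and $\varphi(z)=(z,0,\dots,0)$. First load all $M$ keys $\varphi(z)$ into the center, and load the single key $0$ into each $R_h$ with $h>j$. These streams hold from then on.

A trial draws $U_1,\dots,U_j$ and runs $j$ nested loops, with loop $j$ outermost and loop $1$ innermost. Loop $h$ runs through the blocks of $V_h$. For each block, it loads the members of $U_h$ in that block into $R_h$ and then runs the inner loops. We place a checkpoint after every load of $R_1$.

At a checkpoint, the live keys of the center are the $\varphi(z)$ such that every $z_h$ lies in $U_h$ and in the current block of $V_h$. Each belongs to exactly one result. Every combination of blocks occurs exactly once. Both properties of a trial therefore hold.

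In one trial, $R_h$ is loaded $c_hc_{h+1}\cdots c_j\le\tau_j/\tau_h$ times. A trial thus lasts at most $j\tau_j$ ticks. The initial loads take $O(\max_i\tau_i)=O(H/N)$ ticks, so the input has room for $q=\Omega(H/\tau_j)$ trials. Since $\log(qM)=O(\log N)$ and $M\ge N$, Lemma 3.3 gives

$$\Omega\!\left(\frac{HM}{\tau_j\log^jN}\right)=\Omega\!\left(\frac{H\min(P_j,D_j)}{\log^jN}\right)$$

writes in expectation. ■

### B. Hard Inputs for Non-Hierarchical Cores

*Theorem 3.2:* Under the conventions of Section II, suppose that the core is not hierarchical and that all rates equal $1$. Then maintaining a result graph has unit-time cost $\Omega(N^{1/d}/\log^2N)$.

*Proof:* There are attributes $A,B$ that occur together in some stream, a core stream $R$ with $A$ but not $B$, and a core stream $R'$ with $B$ but not $A$. Among the sets that satisfy

$$\{A,B\}\subseteq X\subseteq K_R\cup K_{R'}$$

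and are contained in the attributes of a single stream, choose a maximal $X$. Call a stream *full* if it contains $X$, and let $S$ be a full stream. Neither $R$ nor $R'$ is full. By maximality,

$$\text{no full stream contains an attribute of }(K_R\cup K_{R'})\setminus X. \tag{4}$$

Put $e=|X|$, so that $2\le e\le d$. Let $m=\lfloor N^{1/e}\rfloor$ and $[m]=\{1,\dots,m\}$. It suffices to prove the bound $\Omega(m/\log^2N)$. We consider two cases.

**Case 1:** *Some attribute $x\notin X$ belongs to both $R$ and $R'$.*

Let $Y=X\cup\{x\}$. By (4), no stream contains $Y$. Every attribute of $Y$ occurs in at least two of $R,R',S$.

Divide time into rounds of $m^e$ ticks. For round $r$ and $\xi\in[m]^Y$, consider the assignment that gives each $y\in Y$ the value $(r,\xi_y)$ and every other join attribute the value $0$. These assignments have at most $m^e$ distinct restrictions to any stream. During the round, send each stream its restrictions, padded with dummies. Since $m^e\le N$, all of them are in the windows when the round ends. Thus each of the $m^{e+1}$ assignments has a result at that moment.

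Follow such a result down from the root. At a union, enter the child whose value contains the relevant part of the result. At a product, enter a child whose scope contains at least two of $R,R',S$, as long as there is one. The walk stops at a product $z$. Each child of $z$ has exactly one of the three streams in its scope, and the third stream lies outside the scope of $z$.

Every attribute of $Y$ occurs in at least two of the three streams, so it appears in the label of a child of $z$. Different assignments of the round therefore stop at different nodes. Moreover, the label of $z$ contains the attributes of $Y$ that occur in the third stream, so it records $r$. A node that serves in two rounds must hence be written between them. The total number of writes is at least $\lfloor H/m^e\rfloor m^{e+1}=\Omega(Hm)$.

**Case 2:** *All attributes common to $R$ and $R'$ lie in $X$.*

Call $Z\in\{R,R'\}$ *short* if $K_Z\subseteq X$. In that case every full stream has a strictly larger set of join attributes than $Z$. Since $Z$ is not absorbed, every full stream has a larger window than $Z$, and therefore a window of size at least $Nw_Z$.

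If $Z$ is not short, choose a *clock attribute* $x_Z\in K_Z\setminus X$. Choose also another stream that contains $x_Z$, and call it the *clock* of $Z$. By (4) and the assumption of this case, a clock is not full and is neither $R$ nor $R'$.

Let $\ell=m^{e-1}$. If neither stream is short, put $L=1$. Otherwise let $w'$ be the largest window size of a short stream, and put $L=\lceil w'/\ell\rceil$. Then

$$Lm^e\le w_i\quad\text{for every full stream }R_i. \tag{5}$$

In the first situation this follows from $m^e\le N$. In the second, $w'\ge\ell$ gives $Lm^e\le2mw'\le Nw'$ for $N\ge4$.

For $r\ge1$ and $\xi\in[m]^X$, define the assignment $\sigma(r,\xi)$ as follows. Each $y\in X$ gets the value $(r\bmod L,\ \xi_y)$, each clock attribute gets $r$, and every other join attribute gets $0$. The *round-$r$ keys* of a stream are the restrictions of these assignments to it. A stream that is not full has at most $\ell$ of them.

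Round $r$ consists of the $\ell$ ticks that end at $s_r=\max_iw_i+r\ell$. Let $V_1=[m]^{X\cap K_R}$ and $V_2=[m]^{X\setminus K_R}$, and note that $X\setminus K_R\subseteq K_{R'}$. The streams are fed in three ways, with dummies in all unspecified arrivals.

- *Random streams.* At the start of round $r$, draw fresh uniform sets $U_1\subseteq V_1$ and $U_2\subseteq V_2$. During the round, $R$ receives once each round-$r$ key whose $V_1$-part lies in $U_1$. Likewise $R'$ receives once each round-$r$ key whose $V_2$-part lies in $U_2$.
- *Static streams.* Any other stream $R_i$ is static if it has no clock attribute and has at most $w_i$ distinct keys over all rounds. It repeats a sequence of length $w_i$ that contains each of these keys once. By (4) and (5), every full stream is static.
- *Scheduled streams.* Every remaining stream $R_i$ receives its round-$r$ keys once each during the ticks $s_r-w_i+1,\dots,s_r-w_i+\ell$, in an order that depends only on $\xi$. At time $s_r$, its window contains all the tuples sent for round $r$ and none sent for earlier rounds. Every clock is scheduled.

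We examine the windows at time $s_r$ in three steps.

First, no window contains the same non-dummy key twice. This is clear for static streams and for streams with a clock attribute. A short stream holds tuples only from rounds in $(r-L,r]$, and its attribute $A$ or $B$ distinguishes these rounds. A scheduled stream $R_i$ without a clock attribute has more than $w_i$ and at most $L\ell$ distinct keys. It therefore has an attribute in $X$, and each of its keys recurs only after $L\ell>w_i$ ticks.

Second, a live tuple of $Z\in\{R,R'\}$ comes from a round in $(r-L,r]$. We have just seen this for a short $Z$. Otherwise the non-dummy values of $x_Z$ are at most $r$ in the window of $Z$ and at least $r$ in the window of its clock. The tuple then comes from round $r$.

Third, consider a result. Its tuple of $S$ specifies a residue modulo $L$ and a point $\xi$. By the attributes $A$ and $B$, its tuples of $R$ and $R'$ come from rounds with this residue. Both therefore come from the unique round $r'\in(r-L,r]$ that has it, and the join attributes of the result are $\sigma(r',\xi)$. The tuple of $S$ thus determines all keys of the result. By the first step, it determines the result itself.

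It follows that $s_r$ is a checkpoint. Let $\varphi(\xi)$ be the restriction of $\sigma(r,\xi)$ to $K_S$. If $\varphi(\xi)$ is live at $s_r$, then $r'=r$ above, so $\xi\in U_1\times U_2$. Conversely, if $\xi\in U_1\times U_2$, every window contains its restriction of $\sigma(r,\xi)$, so $\varphi(\xi)$ is live.

Each round is therefore a trial with $j=2$, $M=m^e$ and one checkpoint. There are $q=\Omega(H/\ell)$ rounds, and Lemma 3.3 gives $\Omega(Hm/\log^2N)$ writes in expectation. ■

## IV. JOIN TREES FOR STAR QUERIES UNDER STABLE ARRIVAL RATES

All our algorithms keep the tuples of each window in *buckets*, with one list per key. A key is *on* while its bucket is nonempty, and it *switches* when it goes on or off. Other nodes point to the head of a bucket, so they need attention only when its key switches. An arrival causes at most two switches. We write $t_i$ for the number of arrivals at $R_i$.

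The next lemma is a count-based form of the lifespan argument of [15].

*Lemma 4.1:* Suppose that $K_i\subseteq K_j$. At each switch of a key of $R_i$, visit all keys of $R_j$ that are on and extend it. For any order of arrivals, the number of visits is at most $2t_j+2t_iw_j/w_i$.

*Proof:* Cut the input after every $w_i$-th arrival at $R_i$. This makes at most $t_i/w_i$ cuts. A tuple of $R_i$ does not expire in the stretch in which it arrives. Hence a key of $R_i$ switches at most twice in a stretch, first off and then on. A key of $R_j$ extends only one key of $R_i$, so it is visited at most twice in the stretch.

A visited key was on at the start of the stretch or arrived during it. No key of $R_j$ is on at the start of the first stretch, and at most $w_j$ are on at the start of any other. Summing over the stretches gives the bound. ■

For a star join, let $j$ be the largest index such that $j=1$ or $P_j\le D_j$. We use the join tree

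$$T_j=(R_1\times\dots\times R_j)\bowtie(R_0\bowtie R_{j+1}\bowtie\dots\bowtie R_k).$$

The short-lived satellites are multiplied together, and the long-lived ones filter the center. The tree works on distinct keys. Its root stores pointers to matching groups without expanding them.

*Theorem 4.1:* For a star join with arbitrary window sizes and rates, $T_j$ maintains a result graph in time $O(\Gamma H)$ on every input with $t_i\le a_iH$ for all $i$.

*Proof:* Call a key $\kappa$ of the center *qualified* if it is on and its components $\kappa_{j+1},\dots,\kappa_k$ are on in their satellites. For each qualified key, keep the product of its bucket with the buckets of these components. Put this product in a list $\Lambda(z)$, where $z=(\kappa_1,\dots,\kappa_j)$.

The root is a list with one member for each $z$ such that $\Lambda(z)$ is nonempty and $z_1,\dots,z_j$ are on. This member is the product of $\Lambda(z)$ with the buckets of $z_1,\dots,z_j$. Every result is represented once, no reachable list other than the root is empty, and all labels are fixed by $\kappa$ or $z$.

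We index the keys of the center that are on by each attribute. A switch in the center then takes constant time. A switch in $R_h$ with $h>j$ visits the keys of the center that extend the switched key. Each visit changes at most one list $\Lambda(z)$ and one member of the root. By Lemma 4.1, the total time for $R_h$ is

$$O(t_0+t_hw_0/w_h)=O\big(H(a_0+D_{j+1})\big).$$

A switch in $R_h$ with $h\le j$ runs through all combinations of keys that are on in the other satellites among $R_1,\dots,R_j$. It spends constant time on each. The total time for $R_h$ is

$$O(t_h\,w_1\cdots w_j/w_h)=O(H\,w_1\cdots w_j/\tau_h)=O(HP_j).$$

Finally, $P_j\le\Gamma$, because either $P_j=P_1=a_1$ or $P_j=\min(P_j,D_j)$. If $j<k$, the choice of $j$ gives $D_{j+1}<P_{j+1}$, so $D_{j+1}\le\Gamma$ as well. ■

Under the conventions of Section II, Theorems 3.1 and 4.1 show that no algorithm maintaining a result graph improves on the worst-case cost of $T_j$ by more than a factor $O(\log^kN)$. For unit rates and satellite windows of a common size $w$, formula (2) becomes

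$$\Gamma=\Theta\big(1+\min(w^{k-1},\,w_0/w)\big).$$

The case $k=2$ gives Example 1. The maximum over $w$ has order $w_0^{1-1/k}$. Window updates are a special case of insertions and deletions, so this exponent is also an unconditional lower bound for result graphs of star joins under arbitrary updates.

## V. MAINTAINING JOINS UNDER VARYING ARRIVAL RATES

The algorithms of this section use no statistics and never change their plan.

### A. Queries with a hierarchical core

We filter each core stream by streams that it absorbs, and then apply the construction for hierarchical joins from [4], [10]. We include that construction to verify that it produces a result graph.

*Theorem 5.1:* If the core is hierarchical, a result graph can be maintained in time $O(t)$ over any sequence of $t$ arrivals. The window sizes are arbitrary, and the constant does not depend on them.

*Proof:* Assign each stream outside the core to a core stream that absorbs it. Call a key $\kappa$ of a core stream $R_j$ *qualified* if it is on and its restriction to every stream assigned to $R_j$ is on. For each qualified key, keep the product $E_{\{j\}}(\kappa)$ of the corresponding buckets.

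Index the keys of $R_j$ that are on by $K_i$, for each assigned stream $R_i$. Since $w_j\le w_i$, Lemma 4.1 shows that the qualified keys can be maintained in total time $O(t)$. In particular, they change $O(t)$ times.

For each join attribute, take the set of core streams that contain it. These sets are nonempty, and any two are nested or disjoint. Add all singletons and the whole core, and arrange the distinct sets in a tree by inclusion. For a set $I$ in this tree, put $K_I=\bigcap_{j\in I}K_j$. Let $\hat I$ consist of $I$ and the streams assigned to its members.

Let $J$ be a child of $I$. We claim that every attribute shared by a stream in $\hat J$ and a stream outside $\hat J$ lies in $K_I$. Such an attribute also occurs in a core stream inside $J$ and in a core stream outside $J$. Its set of core streams therefore strictly contains $J$, and so it contains $I$. This proves the claim.

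We build the graph from the bottom up. For a child $J$ of $I$ and an assignment $\kappa$ to $K_I$, let $\Lambda_J(\kappa)$ be the list of all existing nodes $E_J(\kappa')$ such that $\kappa'$ extends $\kappa$. The node $E_I(\kappa)$ exists exactly when $\Lambda_J(\kappa)$ is nonempty for every child $J$, and it is the product of these lists. The root lists the existing nodes $E_I(\kappa)$ for which $I$ is the whole core.

By induction and the claim, the value of $E_I(\kappa)$ consists of all consistent choices of tuples from $\hat I$ that agree with $\kappa$. The node exists exactly when there is such a choice. Members of a list have different assignments, so their values are disjoint. The claim also shows that the label of each list and product is fixed by its assignment $\kappa$. Hence this is a result graph.

Creating or removing $E_J(\kappa')$ changes one list, and so it creates or removes at most one node $E_I(\kappa)$ for the parent $I$ of $J$. Each change of a qualified key therefore takes constant time. ■

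Theorems 3.2 and 5.1 establish the dichotomy. For window sizes that are fixed positive integer powers of $N$, a result graph can be maintained with $O(1)$ amortized writes for every order of arrivals if and only if the core is hierarchical.

### B. Sharpness of the exponent

For $d\ge2$, the *Loomis–Whitney join* has attributes $y_0,\dots,y_d$ and streams $R_0,\dots,R_d$, where $R_i$ contains all attributes except $y_i$. No stream is absorbed, and the core is not hierarchical, so Theorem 3.2 applies. The next theorem shows that its exponent $1/d$ cannot be increased. It adapts to windows a bound known for insert-only updates [2].

*Theorem 5.2:* If all windows of the Loomis–Whitney join have size $N$, a result graph can be maintained in time $O(tN^{1/d})$ over any sequence of $t$ arrivals.

*Proof:* The root lists a product of buckets for each assignment to $y_0,\dots,y_d$ whose $d+1$ keys are all on. When a key $z$ of $R_i$ switches, consider for each $j\ne i$ the keys of $R_j$ that are on and agree with $z$. Hash indexes provide these sets and their sizes. Scan the smallest set. Each of its members completes $z$ to an assignment, whose entry in the root can be checked and updated in constant time.

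Cut the input into stretches of $N$ arrivals. As in Lemma 4.1, a key switches at most twice in a stretch. Let $\bar R_j$ be the set of keys of $R_j$ that are on at some time in the stretch. Let $\deg_j(z)$ count the members of $\bar R_j$ that agree with $z$. The scans for $R_i$ in this stretch have total length at most $2|Z_i|$, where

$$Z_i=\{(z,h): z\in\bar R_i,\ 1\le h\le\min_{j\ne i}\deg_j(z)\}.$$

This set has $d+1$ coordinates. Omitting $h$ leaves at most $|\bar R_i|$ points. Omitting $y_j$ leaves at most $|\bar R_j|$ points, because $\deg_j(z)$ does not depend on $y_j$, and its sum over the remaining coordinates of $z$ is $|\bar R_j|$.

The Loomis–Whitney inequality [12] states that $|Z_i|^d$ is at most the product of the sizes of these $d+1$ projections. Since $|\bar R_j|\le2N$, a stretch takes time $O(N^{1+1/d})$. This proves the theorem for $t\ge N$. For $t<N$ we have $|\bar R_j|\le t$, and the time is $O(t^{1+1/d})=O(tN^{1/d})$. ■

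## VI. FUTURE WORK AND CONCLUSION

For results kept in factorized form, and for window sizes that are powers of a common parameter, we have determined which joins can be maintained at constant cost per arrival. On the easy side, one fixed plan serves all arrival rates. On the hard side, the cost is polynomial even when the rates never change. For star joins, a single join tree with a factorized root is within logarithmic factors of the optimum.

Three questions remain open here. The first is the exact cost, as a function of rates and window sizes, for queries such as long chains. The second is whether Lemma 3.2 has an analogue when unions may overlap. The third is how much the costs fall under the uniform value distributions assumed in [8], since our hard inputs are highly structured.
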